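# A Short Proof for Dual Likelihood Confidence Regions under Structure Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence statement about a causal effect should remain valid when the causal graph is estimated from the same data. For linear Gaussian models with equal error variances, Strieder and Drton obtained such confidence regions in closed form by inverting dual likelihood ratio tests. Their proof of coverage rests on the asymptotic theory of likelihood ratios for smooth submanifolds. In this article, we prove their theorem by a shorter, elementary argument. We take the estimated matrix of total effects, replace one of its columns by the true column, and bound the loss in dual likelihood with the Cauchy–Schwarz inequality. The only limit theory needed is the law of large numbers and the central limit theorem. The argument also gives a better lower bound on the asymptotic coverage, and it applies to all independent centered errors with a common finite variance.

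**MSC2020 subject classifications:** Primary 62D20, 62H22.

**Keywords and phrases:** total causal effects, dual likelihood, equal error variances, test inversion, structure uncertainty.

## 1. Introduction

Predicting the outcome of an intervention from observational data requires some knowledge of the causal graph (Pearl, 2009). In linear structural causal models with equal error variances, the observational distribution determines this graph (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). Every total causal effect is then a function of that distribution, and one may ask for a confidence region that presupposes no causal ordering.

Strieder et al. (2021) constructed such regions for two variables by inverting tests, and Strieder and Drton (2023) treated any number of variables. Strieder and Drton (2024a) then showed that the dual likelihood yields a region in closed form. To prove coverage, they rewrite the model as a model for inverse covariance matrices and enlarge the alternative to all positive definite matrices. They then show by a Jacobian computation that each single hypothesis is a submanifold, and appeal to the limit theory for likelihood ratios in Drton (2009). Their later work under partial homoscedasticity also inverts dual likelihood ratio tests (Strieder and Drton, 2024b). We know of no other proof of the equal variance result.

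Here we give a proof of coverage that needs none of these four steps. After fixing notation (Section 2), we compare the dual likelihood estimate with a single competitor that has the true causal effect (Section 3). The resulting bound is the same for all valid causal orderings, and its limit can be read off from the central limit theorem. For the closed form we keep the least squares calculation of Strieder and Drton (2024a), which we carry out in full. Section 4 discusses the scope of the argument.

## 2. Background

This section recalls the model and the test statistic of Strieder and Drton (2024a).

### 2.1. Total Effects in Linear Structural Causal Models

Let $d\ge2$, and let the random vector $X=(X_1,\dots,X_d)$ solve

$$
X=BX+\varepsilon, \tag{1}
$$

where the nonzero entries $B_{l,k}$ correspond to the edges $k\to l$ of a directed acyclic graph (DAG). The errors $\varepsilon_k$ are independent and centered, with common variance $\sigma^2\in(0,\infty)$. Strieder and Drton also assume that they are Gaussian, which we will not need. With $A:=(I_d-B)^{-1}$ we have $X=A\varepsilon$. For two fixed nodes $i\neq j$, the total causal effect is $\mathcal C(i\to j)=A_{j,i}$.

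We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$ and set

$$
\widehat\Sigma:=\frac1n\sum_{l=1}^nX^{(l)}(X^{(l)})^T,\qquad \widehat\Omega:=\widehat\Sigma^{-1}.
$$

We work on the event that this inverse exists. Its probability tends to one, and equals one for Gaussian errors and $n\ge d$.

Let $\mathcal G(d)$ be the set of complete DAGs on $d$ nodes. Each $G\in\mathcal G(d)$ amounts to a total order $<_G$, and $p(k)$ and $d(k)$ denote the sets of nodes before and after $k$. For a matrix $S$ in the positive definite cone $\mathrm{PD}(d)$ and an index set $V$, we use the Schur complement notation

$$
S_{k,l|V}:=S_{k,l}-S_{k,V}(S_{V,V})^{-1}S_{V,l},
$$

where $k$ and $l$ may also be index sets. The standard basis vectors are $e_1,\dots,e_d$, and $\|\cdot\|_F$ is the Frobenius norm.

Finally, let $\mathcal A(G)$ be the set of matrices that are lower triangular with unit diagonal when the nodes are listed in the order $<_G$. This is a group under multiplication, and all its elements have determinant one. We call $G$ *valid* if $A\in\mathcal A(G)$. By acyclicity, at least one $G$ is valid.

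### 2.2. Hypotheses and Dual Likelihood

The equal variance model of $G$, and its submodel with total effect $\psi$, are

$$
\begin{aligned}
\mathcal M(G)&:=\{S\in \mathrm{PD}(d): S_{1,1|p(1)}=\dots=S_{d,d|p(d)}\},\\
\mathcal M_\psi(G)&:=\{S\in\mathcal M(G): S_{j,i|p(i)}=\psi\, S_{i,i|p(i)}\}.
\end{aligned}
$$

If $j<_Gi$, only $\psi=0$ is possible. The full model is $\mathcal M:=\bigcup_G\mathcal M(G)$. The dual log-likelihood (Brown, 1986; Kauermann, 1996) is given by

$$
\tfrac2n\,\ell_n^{dual}(S):=-\log\det(2\pi S^{-1})-\operatorname{tr}(S\widehat\Omega),
$$

and the dual likelihood ratio statistic is

$$
\check\lambda_n^{(\psi)}(G):=2\Big(\sup_{S\in\mathcal M}\ell_n^{dual}(S)-\sup_{S\in\mathcal M_\psi(G)}\ell_n^{dual}(S)\Big).
$$

Strieder and Drton (2024a) denote it by $\text{dual-}\check\lambda_n^{(\psi)}(G)$ and write the two suprema in the variable $S^{-1}$.

## 3. Covering Total Causal Effects by Exchanging One Column

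We first express the statistic through a quadratic function of the matrix of total effects, and then prove the theorem.

### 3.1. The Statistic in Terms of Total Effects

Fix $G$. Every $S\in\mathrm{PD}(d)$ has a unique Cholesky decomposition $S=M\Lambda M^T$ with $M\in\mathcal A(G)$ and $\Lambda$ positive diagonal. Its factors satisfy $S_{l,k|p(k)}=M_{l,k}\Lambda_{k,k}$ for all $k,l$. Hence $\mathcal M(G)$ consists of the matrices $\tau MM^T$ with $\tau>0$ and $M\in\mathcal A(G)$, and $\mathcal M_\psi(G)$ is the part with $M_{j,i}=\psi$. For such a matrix,

$$
\tfrac2n\,\ell_n^{dual}(\tau MM^T)=d\log\frac{\tau}{2\pi}-\tau\,Q(M),
\qquad
Q(M):=\sum_{k=1}^d(Me_k)^T\,\widehat\Omega\,(Me_k).
$$

The maximum over $\tau$ is attained at $d/Q(M)$ and equals $-d\log Q(M)$ plus a constant. Define

$$
Q_G:=\min_{M\in\mathcal A(G)}Q(M),\qquad
Q_G(\psi):=\min_{M\in\mathcal A(G):\,M_{j,i}=\psi}Q(M),\qquad
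K:=\min_{G\in\mathcal G(d)}Q_G .
$$

Then

$$
\check\lambda_n^{(\psi)}(G)=dn\log\frac{Q_G(\psi)}{K}. \tag{2}
$$

Note that $Q$ is a sum over columns, and that membership in $\mathcal A(G)$ restricts each column separately.

### 3.2. Coverage and Closed Form

The following result contains Theorem 3.2 of Strieder and Drton (2024a), which is the case of Gaussian errors with the lower bound $1-\alpha$ in part (a). The proof uses the matrix inequality in Lemma 3.2 and the values of $Q_G$ and $Q_G(\psi)$ from Section 3.3.

**Theorem 3.1.** *For $\alpha\in(0,1)$, let*

$$
C:=\Big\{\psi\in\mathbb R:\min_{G:\,i<_Gj}\check\lambda_n^{(\psi)}(G)\le\chi^2_{d,1-\alpha}\Big\}
\cup\Big\{0:\min_{G:\,j<_Gi}\check\lambda_n^{(0)}(G)\le\chi^2_{d-1,1-\alpha}\Big\}.
$$

*(a) Under every distribution of the form (1),*

$$
\liminf_{n\to\infty}P\big(\mathcal C(i\to j)\in C\big)\ \ge\ P\big(\chi^2_{d-1}\le\chi^2_{d,1-\alpha}\big)\ >\ 1-\alpha .
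$$

*(b) We have $K=\min_G\sum_{k}\widehat\Omega_{k,k|d(k)}$. Let $Z$ be the same minimum taken over the graphs with $j<_Gi$. For $G$ with $i<_Gj$, write $V=d(i)\setminus\{j\}$ and*

$$
D_G:=\widehat\Omega_{i,j|V}^2-\widehat\Omega_{j,j|V}\Big(\sum_{k\ne i}\widehat\Omega_{k,k|d(k)}+\widehat\Omega_{i,i|V}-K\exp\big(\tfrac{\chi^2_{d,1-\alpha}}{dn}\big)\Big).
$$

*If $D_G\ge0$, put*

$$
L_G:=\frac{-\widehat\Omega_{i,j|V}-\sqrt{D_G}}{\widehat\Omega_{j,j|V}},\qquad
U_G:=\frac{-\widehat\Omega_{i,j|V}+\sqrt{D_G}}{\widehat\Omega_{j,j|V}}.
$$

*Then*

$$
C=\bigcup_{G:\ i<_Gj,\ D_G\ge0}[L_G,U_G]\ \cup\ \Big\{0: Z\le K\exp\big(\tfrac{\chi^2_{d-1,1-\alpha}}{dn}\big)\Big\}.
$$

*Proof.* (a) Rescaling the data does not change (2), so assume $\sigma=1$. Let $\psi:=A_{j,i}$ be the true effect. Let $W:=A^{-1}\widehat\Sigma A^{-T}$ be the sample second moment matrix of the errors. Then $\widehat\Omega=A^{-T}W^{-1}A^{-1}$, and $W\to I_d$ in probability by the law of large numbers. Choose $\widehat G$ and $\widehat A\in\mathcal A(\widehat G)$ with $Q(\widehat A)=K$, breaking ties by any fixed rule.

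*Step 1: the best ordering is valid.* By (4) below, $Q_G$ is a continuous function of $\widehat\Omega\in\mathrm{PD}(d)$. Therefore

$$
Q_G\ \to\ \min_{M\in\mathcal A(G)}\|A^{-1}M\|_F^2\quad\text{in probability.}
$$

By Lemma 3.2, this limit equals $d$ if $G$ is valid and exceeds $d$ otherwise. There are finitely many graphs, so $K\to d$ in probability, and $\widehat G$ is valid with probability tending to one.

*Step 2: exchange one column.* Suppose that $\widehat G$ is valid. If $j<_{\widehat G}i$, then $\psi=0$ and $Q_{\widehat G}(0)=K$, so $\psi\in C$.

If $i<_{\widehat G}j$, replace the $i$th column of $\widehat A$ by the $i$th column of $A$. The new matrix lies in $\mathcal A(\widehat G)$, and its $(j,i)$ entry is $\psi$. Only the $i$th term of $Q$ changes, so with $m:=A^{-1}\widehat Ae_i$,

$$
Q_{\widehat G}(\psi)-K\le (W^{-1})_{i,i}-m^TW^{-1}m .
$$

Since $A^{-1}\widehat A\in\mathcal A(\widehat G)$, we have $m_i=1$. The Cauchy–Schwarz inequality gives $1=(e_i^Tm)^2\le W_{i,i}\cdot m^TW^{-1}m$. From (2) and $\log(1+x)\le x$ we conclude that

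$$
\check\lambda_n^{(\psi)}(\widehat G)\ \le\ T_n:=\frac{dn}{K}\Big((W^{-1})_{i,i}-\frac1{W_{i,i}}\Big). \tag{3}
$$

Thus $\psi\in C$ whenever $\widehat G$ is valid and $T_n\le\chi^2_{d,1-\alpha}$.

*Step 3: the limit of the bound.* Let $J$ be the set of all nodes other than $i$, and put $r:=W_{i,J}(W_{J,J})^{-1}W_{J,i}$. Block inversion gives $(W^{-1})_{i,i}=1/(W_{i,i}-r)$, so

$$
T_n=\frac dK\cdot\frac{nr}{W_{i,i}(W_{i,i}-r)} .
$$

The vector $W_{J,i}$ is the average of $n$ independent copies of $\varepsilon_i\varepsilon_J$, which has mean zero and covariance $I_{d-1}$ because the errors are independent. By the central limit theorem, $\sqrt n\,W_{J,i}\to N(0,I_{d-1})$ in distribution. Since $W\to I_d$ and $K\to d$, Slutsky's lemma shows that $nr$, and hence $T_n$, converges in distribution to $\chi^2_{d-1}$. Together with Steps 1 and 2, this proves the first inequality in (a). The second holds because $P(\chi^2_{d-1}\le q)>P(\chi^2_d\le q)$ for all $q>0$.

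(b) The formula for $K$ follows from (4). By (2), the inequality $\check\lambda_n^{(\psi)}(G)\le q$ is equivalent to

$$
Q_G(\psi)-K\exp\big(\tfrac{q}{dn}\big)\le0 .
$$

For $i<_Gj$, take $q=\chi^2_{d,1-\alpha}$. By (5), the left side is a quadratic in $\psi$ with leading coefficient $\widehat\Omega_{j,j|V}>0$, linear coefficient $2\widehat\Omega_{i,j|V}$ and discriminant $4D_G$. The solution set is therefore $[L_G,U_G]$ if $D_G\ge0$, and is empty otherwise. For $j<_Gi$, take $q=\chi^2_{d-1,1-\alpha}$. Here $Q_G(0)=Q_G$, and the smallest of these values is $Z$. The union over all $G$ is the stated set. $\square$

When the true graph admits several causal orderings, $\widehat G$ need not settle on any one of them. This causes no difficulty, because the right side of (3) does not depend on which valid ordering is used. Controlling a data-dependent choice through the Cauchy–Schwarz inequality goes back to Scheffé (1953); see Berk et al. (2013) for its use after model selection. Discarding the event of a wrong selection, as in Step 1, is also a classical device (Pötscher, 1991).

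Step 1 used the following inequality. It is due to Loh and Bühlmann (2014), who state it as a property of the least squares score. We include a short proof.

**Lemma 3.2.** *If $M\in\mathcal A(G)$ for some $G\in\mathcal G(d)$, then $\|A^{-1}M\|_F^2\ge d$, with equality if and only if $M=A$.*

*Proof.* The matrix $N:=A^{-1}M$ has determinant one, so the eigenvalues of $NN^T$ have product one. By the inequality of arithmetic and geometric means, their sum $\|N\|_F^2$ is at least $d$, with equality if and only if $NN^T=I_d$. This holds when $M=A$.

Conversely, let $NN^T=I_d$, and number the nodes so that $A$ is lower triangular. From $M=AN$ we get

$$
1=M_{k,k}=N_{k,k}+\sum_{l<k}A_{k,l}N_{l,k}.
$$

If the first $k-1$ rows of $N$ are those of $I_d$, the sum vanishes and $N_{k,k}=1$. Row $k$ has length one, so it equals $e_k^T$. By induction, $N=I_d$. $\square$

### 3.3. Minimizing Column by Column

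It remains to evaluate $Q_G$ and $Q_G(\psi)$. Let $J$ and $V$ be disjoint index sets, and let $x\in\mathbb R^d$ vanish outside $J\cup V$. Completing the square gives

$$
x^T\widehat\Omega x=x_J^T\,\widehat\Omega_{J,J|V}\,x_J+y^T\widehat\Omega_{V,V}\,y,
\qquad y:=x_V+(\widehat\Omega_{V,V})^{-1}\widehat\Omega_{V,J}\,x_J .
$$

The minimum over $x_V$ is thus attained and equals the first term.

The $k$th column of $M\in\mathcal A(G)$ has a one in position $k$, free entries in $d(k)$, and zeros elsewhere. Taking $J=\{k\}$ and $V=d(k)$ for each column gives

$$
Q_G=\sum_{k=1}^d\widehat\Omega_{k,k|d(k)}. \tag{4}
$$

For $i<_Gj$, the constraint $M_{j,i}=\psi$ affects only column $i$. For that column we take $J=\{i,j\}$, $(x_i,x_j)=(1,\psi)$ and $V=d(i)\setminus\{j\}$, and obtain

$$
Q_G(\psi)=\sum_{k\ne i}\widehat\Omega_{k,k|d(k)}+\widehat\Omega_{i,i|V}+2\psi\,\widehat\Omega_{i,j|V}+\psi^2\,\widehat\Omega_{j,j|V}. \tag{5}
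$$

Both identities hold for every positive definite $\widehat\Omega$. They agree with the least squares values found by Strieder and Drton (2024a).

## 4. Conclusion

Both parts of the theorem of Strieder and Drton follow from the fact that the dual likelihood separates over the columns of the matrix of total effects. Minimizing each column gives the closed form, and exchanging one column gives the coverage.

The exchange also explains why normality can be dropped. Enlarging the alternative to all positive definite matrices adds a test of equal error variances to the statistic, and the fluctuations of sample variances depend on fourth moments. The bound (3) needs the central limit theorem only for products of distinct errors, for which second moments suffice.

As in the original theorem, the guarantee holds for each fixed distribution. In this sense, the proof shows that the critical values $\chi^2_{d,1-\alpha}$ and $\chi^2_{d-1,1-\alpha}$ could be lowered to $\chi^2_{d-1,1-\alpha}$ and $0$ while keeping asymptotic coverage of at least $1-\alpha$. We do not recommend this in practice, since the sample size needed in Step 1 grows as edges become weak. Coverage that is uniform over a model is a separate question; see Leeb and Pötscher (2005) for model selection in general, and Zhao (2026) for causal discovery without the equal variance assumption.
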